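# Robustness to Symmetric Label Noise: Two Constant Scorers Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Rooyen, Menon and Williamson (2015a) characterised the losses that are strongly robust to symmetric label noise (SLN) as those whose two partial losses have a constant sum. They concluded that the *unhinged loss* $1-yv$ is essentially the only convex example. Their argument passes through randomised scorers and the uniqueness theorem of expected utility theory. We give a proof of a few lines that compares two *constant* scorers and uses no outside result. The proof also shows that the original statement overlooks a degenerate family of losses, and identifies that family exactly. No member of it is classification-calibrated. A second short argument shows that strong robustness is the same as ordinary robustness for every function class.

## 1 Which losses withstand symmetric label noise?

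Suppose that each training label in a binary classification problem is flipped with an unknown probability $\rho<1/2$ (Angluin and Laird, 1988). Long and Servedio (2010) showed that such noise can reduce any convex potential minimiser over linear scorers to chance accuracy. Van Rooyen et al. (2015a) responded with the unhinged loss, which is convex and whose minimisers are unaffected by the noise. Their main theorem (Propositions 3 and 4 of the arXiv version) has two parts:

- a loss $\ell$ is *strongly SLN-robust* if and only if $\ell(1,v)+\ell(-1,v)$ is constant in $v$;
- hence, up to scaling and translation, the unhinged loss is the only convex loss with this property.

The work lies in showing that a constant sum is *necessary*. The original proof conditions on the output of a randomised scorer and builds two utility functions. It then invokes the uniqueness of expected utility up to affine maps (DeGroot, 1970, Section 7.9), converts the resulting relation between risks into one between losses, and solves a linear system.

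In this paper, we replace that chain by one observation. After noise correction, the difference in risk between two constant scorers is an affine function of $1/(1-2\rho)$. Unless the sum or the difference of the partial losses is constant, this function can be made to start positive and have negative slope, so it changes sign (Proposition 1). Both parts of the theorem follow (Propositions 2 and 3). We then show that strong robustness is forced by ordinary robustness on two-element function classes (Proposition 4), and give a short derivation of the link to strong regularisation (Proposition 5). These last two results are not needed for the main theorem.

One correction is unavoidable. The convex loss $\ell(y,v)=v^2$ ignores the label, so it is strongly SLN-robust, yet its partial losses do not have a constant sum. Proposition 1 lists all such exceptions, and thereby proves the original statement for every loss for which it is true.

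Several ingredients are not ours. Sufficiency of a constant sum goes back to Manwani and Sastry (2013) and Ghosh et al. (2015). The split of a loss into parts that are even and odd in the label is used by Patrini et al. (2016), and in multiclass form by Lemire Paquin et al. (2026). Haddad (2022) exhibits order reversals for particular losses, such as the logistic loss. The step from a constant sum to an affine loss is that of van Rooyen et al. (2015a). The same authors (2015b) state a variant of the characterisation with a non-degeneracy hypothesis; see Appendix B. To our knowledge, the necessity argument, the exact list of exceptions, and Proposition 4 are new.

## 2 Background and problem setup

Let $\mathcal X$ be a nonempty instance space with measurable singletons. Let $(\mathsf X,\mathsf Y)\sim D$ be a random pair in $\mathcal X\times\{\pm1\}$. All functions are assumed measurable.

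### 2.1 Scorers, losses, and risks

A *scorer* is a map $s\colon\mathcal X\to\mathbb R$. A *stochastic scorer* assigns to each instance a distribution from which its score is drawn; ordinary scorers are a special case. A *loss* is a map $\ell\colon\{\pm1\}\times\mathbb R\to\mathbb R$. It is *convex* if both *partial losses* $\ell(1,\cdot)$ and $\ell(-1,\cdot)$ are convex.

If $\mathsf S$ is the score that a stochastic scorer $f$ gives to $\mathsf X$, its *risk* is
$$\mathbb L^D_\ell(f)=\mathbb E\,[\ell(\mathsf Y,\mathsf S)].$$
We consider scorers for which $\ell(\pm1,\mathsf S)$ are integrable. We write $\mathbb L^D_{01}$ for the risk under zero-one loss, which equals $1$, $\frac12$ or $0$ according as $yv$ is negative, zero or positive.

Every loss can be written as
$$\ell(y,v)=e(v)+y\,o(v),\qquad e(v)=\frac{\ell(1,v)+\ell(-1,v)}2,\qquad o(v)=\frac{\ell(1,v)-\ell(-1,v)}2. \tag{1}$$
Against a label with mean $m$, the score $v$ therefore has expected loss $e(v)+m\,o(v)$.

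We call $\ell$ *symmetric* if $e$ is constant; this is the constant-sum condition. We call $\ell$ *label-blind* if $o$ is constant, since the label then has no bearing on which of two scores is better.

Following Bartlett et al. (2006), $\ell$ is *classification-calibrated* if, for every nonzero $m\in[-1,1]$,
$$\inf_{v:\,mv\le0}\big(e(v)+m\,o(v)\big)>\inf_{v\in\mathbb R}\big(e(v)+m\,o(v)\big). \tag{2}$$
We use infima so that the condition remains meaningful when no minimiser exists.

### 2.2 Label noise and noise-corrected losses

For $\rho\in[0,1/2)$, let $D_\rho$ be the distribution obtained from $D$ by flipping the label independently with probability $\rho$. The *noise-corrected loss* of Natarajan et al. (2013) is
$$\bar\ell(y,v)=\frac{(1-\rho)\,\ell(y,v)-\rho\,\ell(-y,v)}{1-2\rho}.$$
Substituting Equation 1 gives
$$\bar\ell(y,v)=e(v)+t\,y\,o(v),\qquad t=\frac1{1-2\rho}. \tag{3}$$
As $\rho$ ranges over $[0,1/2)$, the factor $t$ ranges over $[1,\infty)$. Flipping labels preserves the law of $\mathsf X$ and divides $\mathbb E[\mathsf Y\mid\mathsf X]$ by $t$, so
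$$\mathbb L^{D_\rho}_{\bar\ell}(f)=\mathbb L^D_\ell(f). \tag{4}$$

## 3 SLN-robustness: two definitions

Both definitions come from van Rooyen et al. (2015a). The first concerns the accuracy of risk minimisers in a given class $\mathcal F$ of scorers.

**Definition 1 (SLN-robustness).** Let $\mathcal S(D)$ be the set of minimisers of $\mathbb L^D_\ell$ over $\mathcal F$. The pair $(\ell,\mathcal F)$ is *SLN-robust* if, for all $D$ and all $\rho\in[0,1/2)$, the sets $\mathbb L^D_{01}(\mathcal S(D))$ and $\mathbb L^D_{01}(\mathcal S(D_\rho))$ are equal.

The second asks that noise correction never alter a comparison between scorers.

**Definition 2 (Strong SLN-robustness).** A loss $\ell$ is *strongly SLN-robust* if, for all $D$, all $\rho\in[0,1/2)$ and all stochastic scorers $f,g$,
$$\mathbb L^D_\ell(f)\le\mathbb L^D_\ell(g)\iff\mathbb L^D_{\bar\ell}(f)\le\mathbb L^D_{\bar\ell}(g).$$

## 4 Strong SLN-robustness: a characterisation

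### 4.1 Constant scorers detect every failure

Equation 3 says that noise correction changes the weight of $o$ relative to $e$. This is harmless when one of the two is constant. Otherwise, a large enough weight overturns some comparison between constant scorers. (Proofs are in Appendix A.)

**Proposition 1.** *A loss is strongly SLN-robust if and only if it is symmetric or label-blind.*

No continuity, convexity or boundedness is assumed. The label-blind case is of no use for classification, and removing it leaves the condition of van Rooyen et al.

**Proposition 2.** *A loss that is not label-blind is strongly SLN-robust if and only if $\ell(1,v)+\ell(-1,v)$ is constant. This applies in particular to every classification-calibrated loss.*

### 4.2 The unhinged loss is the only useful convex example

The unhinged loss $\ell^{\mathrm{unh}}(y,v)=1-yv$ has $e\equiv1$, so it is strongly SLN-robust. Convexity leaves essentially no other choice.

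**Proposition 3.** *A convex loss that is not label-blind is strongly SLN-robust if and only if*
$$\ell(y,v)=A\cdot\ell^{\mathrm{unh}}(y,v)+B_y$$
*for constants $A\ne0$, $B_1$ and $B_{-1}$. Such a loss is classification-calibrated exactly when $A>0$.*

### 4.3 Strong robustness is robustness for every function class

Van Rooyen et al. (2015a, Section 4.2) introduced Definition 2 as a strengthening of Definition 1, and left open the characterisation of the latter. If Definition 1 is required for all function classes, the two coincide.

**Proposition 4.** *Suppose that $\mathcal X$ has at least two points. For any loss $\ell$, the following are equivalent:*

1. *$\ell$ is strongly SLN-robust;*
2. *$(\ell,\mathcal F)$ is SLN-robust for every $\mathcal F$;*
3. *for some fixed $\rho\in(0,1/2)$, the equality in Definition 1 holds for every $D$ and every two-element class $\mathcal F$.*

Thus neither randomised scorers nor noise rates close to $1/2$ are essential to the characterisation.

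## 5 Strong regularisation recovers the unhinged solution

For completeness, we also derive the regularisation results of van Rooyen et al. (2015a, Propositions 7 and 8). The usual first-order optimality condition gives the limit without a second derivative.

Let $\Phi$ map $\mathcal X$ into a Hilbert space, with $\|\Phi(x)\|\le R$ for all $x$. Put $\mathsf Z=\mathsf Y\,\Phi(\mathsf X)$ and $\mu=\mathbb E[\mathsf Z]$. For convex $\phi\colon\mathbb R\to\mathbb R$ and $\lambda>0$, let $w_{\phi,\lambda}$ be the unique minimiser of the continuous, strongly convex objective
$$w\mapsto\mathbb E\,[\phi(\langle w,\mathsf Z\rangle)]+\frac\lambda2\|w\|^2.$$

**Proposition 5.** *(a) For $\phi(v)=1-v$, we have $w_{\phi,\lambda}=\mu/\lambda$. The same holds for the hinge $\phi(v)=\max(0,1-v)$ when $\lambda\ge R^2$.*

*(b) If $\phi$ is convex and differentiable with $c=-\phi'(0)>0$, then*
$$\|\lambda w_{\phi,\lambda}-c\mu\|\le R\max_{|v|\le cR^2/\lambda}|\phi'(v)-\phi'(0)|.$$
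*In particular, if $\mu\neq0$, then $w_{\phi,\lambda}/\|w_{\phi,\lambda}\|\to\mu/\|\mu\|$ as $\lambda\to\infty$.*

Label noise multiplies $\mu$ by $1-2\rho$, so the limiting direction does not depend on the noise rate.

## 6 Conclusion and future work

Strong SLN-robustness can be decided by comparing constant scorers. Apart from the label-blind losses, it singles out the symmetric losses, and among convex losses the unhinged loss. Robustness does not by itself guarantee accuracy, as Long and Servedio (2021) show. Our arguments also leave open the characterisation of Definition 1 for one prescribed class, such as the linear scorers.

## Appendix A: Proofs of results in the main body

**Proof of Proposition 1.** ($\Leftarrow$) By Equation 3, if $e\equiv c$ then $\bar\ell=t\ell+(1-t)c$, and if $o\equiv c$ then $\bar\ell=\ell+(t-1)cy$. In both cases, the $\bar\ell$-risk is a positive multiple of the $\ell$-risk plus a term that does not depend on the scorer.

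($\Rightarrow$) Suppose that neither $e$ nor $o$ is constant. Then some pair of scores $u,v$ has
$$a=e(u)-e(v)\neq0\qquad\text{and}\qquad b=o(u)-o(v)\ne0.$$
Indeed, take two scores with different values of $e$. If they share a value of $o$, take a third score with another value of $o$; its value of $e$ differs from that of at least one of the first two.

Swap $u$ and $v$ if necessary so that $a>0$. Choose $m\in[-1,1]$ with $-a<mb<0$, and any $D$ with $\mathbb E[\mathsf Y]=m$. By Equations 1 and 3, the constant scorers $u$ and $v$ satisfy
$$\mathbb L^D_\ell(u)-\mathbb L^D_\ell(v)=a+mb,\qquad \mathbb L^D_{\bar\ell}(u)-\mathbb L^D_{\bar\ell}(v)=a+t\,mb.$$
The first difference is positive, and the second is negative for large $t$. Hence $\ell$ is not strongly SLN-robust. ∎

**Proof of Proposition 2.** The first claim is immediate from Proposition 1. For the second, suppose that $o$ is constant. Equation 2 with $m=1$ and $m=-1$ would then say that both $\inf_{v\le0}e(v)$ and $\inf_{v\ge0}e(v)$ exceed $\inf_{v\in\mathbb R}e(v)$, which is impossible. ∎

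**Proof of Proposition 3.** Every loss of the stated form is symmetric, and hence strongly SLN-robust. Conversely, Proposition 2 gives $\ell(1,\cdot)=C-\ell(-1,\cdot)$ for a constant $C$. This function is both convex and concave, so it is affine. The two partial losses therefore have slopes $-A$ and $A$, where $A\ne0$ because $\ell$ is not label-blind.

For such a loss, $e(v)+m\,o(v)$ equals $-Amv$ plus a term free of $v$. The right side of Equation 2 is thus $-\infty$, and the left side is finite exactly when $A>0$. ∎

**Proof of Proposition 4.** ($1\Rightarrow2$) Apply Definition 2 to $D_\rho$ and use Equation 4. This shows that $\mathbb L^{D_\rho}_\ell$ and $\mathbb L^D_\ell$ order scorers identically, so $\mathcal S(D_\rho)=\mathcal S(D)$ for every $\mathcal F$.

($2\Rightarrow3$) This is immediate.

($3\Rightarrow1$) Fix any $\rho\in(0,1/2)$, and suppose that statement 1 fails. By Proposition 1, neither $e$ nor $o$ is constant. Choose $v$ with $b=o(v)-o(0)\ne0$; in particular, $v\neq0$. Since $e$ is not constant, every real number has the form $q\,(e(u)-e(u'))$ with $q\ge0$. We may therefore choose $u,u'$ and $q\ge0$ such that
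$$q\,\big(e(u)-e(u')\big)+e(v)-e(0)=-(1-\rho)\,b.$$

Take distinct instances $x_1,x_2$. Define $D$ and $\mathcal F=\{f,g\}$ by the following table, with both scorers zero elsewhere.

| Instance | Probability | Label | $f$ | $g$ |
|---|---|---|---|---|
| $x_1$ | $q/(1+q)$ | uniform on $\{\pm1\}$ | $u$ | $u'$ |
| $x_2$ | $1/(1+q)$ | $+1$ | $v$ | $0$ |

At noise rate $r$, the label has mean $0$ at $x_1$ and mean $1-2r$ at $x_2$. Hence
$$(1+q)\big(\mathbb L^{D_r}_\ell(f)-\mathbb L^{D_r}_\ell(g)\big)=-(1-\rho)b+(1-2r)b=(\rho-2r)\,b.$$
This equals $\rho b$ at $r=0$ and $-\rho b$ at $r=\rho$. So one of $\mathcal S(D)$ and $\mathcal S(D_\rho)$ is $\{f\}$, and the other is $\{g\}$.

Under $D$, both scorers have expected zero-one loss $\frac12$ at $x_1$. At $x_2$, the scorer $g$ has zero-one loss $\frac12$, while $f$ has $0$ or $1$. Thus $\mathbb L^D_{01}(f)\ne\mathbb L^D_{01}(g)$, and statement 3 fails. ∎

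**Proof of Proposition 5.** (a) The unhinged objective is $1-\langle w,\mu\rangle+\frac\lambda2\|w\|^2$, which is minimised at $\mu/\lambda$. The hinge objective is at least as large everywhere. When $\lambda\ge R^2$, the two agree at $\mu/\lambda$, because $\langle\mu/\lambda,\mathsf Z\rangle\le R^2/\lambda\le1$.

(b) Write $w=w_{\phi,\lambda}$ and $\mathsf V=\langle w,\mathsf Z\rangle$. The derivative of a differentiable convex function is continuous and nondecreasing. Since $\mathsf Z$ is bounded, we may differentiate under the expectation to get
$$\lambda w=-\mathbb E\,[\phi'(\mathsf V)\,\mathsf Z].$$
Monotonicity of $\phi'$ gives $-\phi'(v)\,v\le cv$ for all $v$. Taking the inner product with $w$ yields $\lambda\|w\|^2\le c\,\mathbb E[\mathsf V]\le cR\|w\|$, so $|\mathsf V|\le cR^2/\lambda$. The bound now follows from
$$\lambda w-c\mu=-\mathbb E\big[(\phi'(\mathsf V)-\phi'(0))\,\mathsf Z\big].$$
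By continuity of $\phi'$, we get $\lambda w\to c\mu$ as $\lambda\to\infty$, and hence convergence in direction when $\mu\ne0$. ∎

## Appendix B: Relation to the earlier statements

### B.1 Where the label-blind losses were missed

The original proof reaches an identity of the form $(1-\alpha)\,(\ell(1,v)+\ell(-1,v))=\text{const}$ (van Rooyen et al., 2015a, Lemma 9). This gives no information when $\alpha=1$, which is the case for $\ell(y,v)=v^2$.

The preceding step treats the affine relation between the two risks as independent of $D$. That fails for $\ell(y,v)=v^2+y$, where the risks differ by $(t-1)\,\mathbb E[\mathsf Y]$. By Proposition 1, the counterexamples to the original characterisation are exactly the losses $h(v)+cy$ with $h$ non-constant.

### B.2 A variant for joint laws of score and label

Van Rooyen et al. (2015b) require noise to preserve the order of expected losses between any two joint laws of score and label, even laws with different label marginals. They state that this is equivalent to symmetry, provided $\ell(1,v)\ne\ell(-1,v)$ for all $v$.

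The construction behind Proposition 4 gives necessity here too, assuming only that $o(v)\ne0$ for *some* $v$. If $e$ is not constant, choose $u,u'$ and $q>0$ with $q\,(e(u)-e(u'))=-o(v)$. Form two mixtures, each with weights $q/(1+q)$ and $1/(1+q)$:

- the first mixes score $u$ with a uniform label, and score $v$ with label $+1$;
- the second mixes score $u'$ with a uniform label, and score $v$ with a uniform label.

At noise rate $r$, their expected losses differ by $-2r\,o(v)/(1+q)$. The two laws are tied without noise, and every positive noise rate breaks the tie.
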